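# Mirrored Sampling and Cumulation: A Long Evolution Path Alone Approximates the Inverse Hessian of a Convex Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a convex quadratic function, the (1,2)-CMA-ES with mirrored sampling observes one bit per iteration, the sign of a directional derivative. The outer product of the selected step does not depend on this bit. We show that the algorithm nevertheless acquires second-order information, and that it does so only through its evolution path. Without cumulation, in dimension $d\ge2$, the covariance matrix $C$ is independent of the objective and degenerates exponentially fast. With sufficiently long paths and a sufficiently small learning rate, both chosen independently of the Hessian $H$, the condition number of $HC$ is at most $1+K_0/\sqrt d$ in all but an arbitrarily small expected long-run fraction of the iterations. This holds even if each comparison is reversed independently with probability $\rho<1/2$, and $K_0$ depends only on $\rho$. We also prove geometric convergence on smooth strongly convex functions when an adversary reverses each comparison with probability up to $\rho<1/2$. For this result the learning rates can have their default orders in $d$, with sufficiently small constants, and the rate on quadratics is of order $1/d$ for every Hessian.

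**Key-words:** evolution strategies, CMA-ES, mirrored sampling, evolution path, inverse Hessian, outliers

## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) minimizes a function $f:\mathbb R^d\to\mathbb R$ by ranking Gaussian samples [Hansen and Ostermeier, 2001]. On convex quadratic functions, its covariance matrix is observed to become nearly proportional to the inverse Hessian. The usual explanation is that selected steps are shorter in directions of high curvature, and that the update makes such steps more likely.

Auger, Brockhoff and Hansen [2010] introduced mirrored sampling and sequential selection in order to obtain a fast local CMA-ES that avoids the sensitivity of elitist selection to outliers. The usual explanation cannot apply to their smallest variant, the $(1,2_m)$-CMA-ES. It chooses between the steps $y$ and $-y$, so the selected outer product is $yy^T$ whatever the objective is. Yet it outperformed the unmirrored (1,2)-CMA-ES in their experiments. In this algorithm, information about $f$ reaches the covariance matrix only through *cumulation*, the summation of successive steps in an evolution path.

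Earlier results on learning the Hessian use other sources of information. Akimoto [2012] analyzes a natural gradient version of the rank-$\mu$ update. Shir and Yehudayoff [2020] study the covariance of selected points in large populations. Ye and Zhang [2019] and Glasmachers and Krause [2020] estimate curvature from the function *values* of mirrored pairs. The closest work is that of Gissler [2024], who proves linear convergence of a CMA-ES with independent offspring on ellipsoidal functions and relates its covariance matrix to the inverse Hessian. That proof rests on the ergodicity of a normalized Markov chain; see also [Touré et al., 2023, Gissler et al., 2024, Gissler, 2026]. Cumulation has been analyzed for step-size control on linear functions [Chotard et al., 2012]. Its role in restoring the sign information lost in outer products is explained by Hansen [2016]. To our knowledge, no published result shows that this information suffices to learn the Hessian.

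**Objectives of this paper.** We prove that on convex quadratics the $(1,2_m)$-CMA-ES learns nothing without cumulation (Theorem 1). With long paths and a small learning rate, it spends most of the time within a factor $1+O(d^{-1/2})$ of a multiple of the inverse Hessian (Theorem 3). On the way, we prove that mirrored strategies with long paths converge geometrically on smooth strongly convex functions despite a constant probability of adversarial selection errors (Theorem 2).

## 2 Mirrored Sampling and Cumulation

**The algorithm.** Let $\lambda$ be even. At iteration $k$, with parent $X_k$, step-size $\sigma_k>0$ and positive definite matrix $C_k$, put $A_k=C_k^{1/2}$. Draw independent standard normal vectors $\mathcal N_k^1,\dots,\mathcal N_k^{\lambda/2}$, independently of the past $\mathcal F_k$. The offspring are $X_k\pm\sigma_kA_k\mathcal N_k^l$. Selection determines a vector $Z_k\in\{\pm\mathcal N_k^l\}$, and

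$$
\begin{aligned}
X_{k+1}&=X_k+\sigma_kA_kZ_k,\\
s_{k+1}&=(1-c_\sigma)s_k+\beta_\sigma Z_k,&\sigma_{k+1}&=\sigma_k\exp\big(\gamma(|s_{k+1}|/\chi_d-1)\big),\\
p_{k+1}&=(1-c_c)p_k+\beta_cA_kZ_k,& C_{k+1}&=(1-c_1)C_k+c_1p_{k+1}p_{k+1}^T .
\end{aligned}\tag{1}
$$

Here $s_0=p_0=0$, $\beta_\sigma^2=c_\sigma(2-c_\sigma)$, $\beta_c^2=c_c(2-c_c)$, and $\gamma=c_\sigma/d_\sigma$ with damping $d_\sigma$. The constant $\chi_d=E|\mathcal N_k^1|$ lies in $[\sqrt{d/2},\sqrt d]$. As in [Auger et al., 2010], there is no rank-$\mu$ update with one parent. We omit the safeguards of some implementations that stall $p_k$ or clamp the step-size change.

**Selection.** The $(1,\lambda_m)$-CMA-ES selects the best offspring. The sequential $(1,\lambda_m^s)$-CMA-ES goes through the pairs in order and stops at the first offspring that beats the parent. If there is none, it selects the best. On a convex function, the two members of a pair cannot both beat the parent. Both strategies therefore select a point at least as good as both members of the first pair. For $\lambda=2$ they have the same iterates.

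**Wrong comparisons.** A selection rule has *error at most $\rho$* if, given $\mathcal F_k$ and the current samples, it selects with probability at least $1-\rho$ an offspring at least as good as both members of the first pair. It is otherwise arbitrary. For $\lambda=2$, the rule has *independent errors of rate $\rho$* if an independent coin makes it select the worse offspring with probability $\rho$. Exact selection corresponds to $\rho=0$.

## 3 Convergence and Learning of the Inverse Hessian

**Preliminaries.** Let $H$ be positive definite and $|x|_H^2=x^THx$. A convex quadratic is $f(x)=\frac12|x-x^*|_H^2$. All results extend to strictly increasing transformations of $f$. We write $\operatorname{cond}$ for the ratio of the extreme eigenvalues, so $\operatorname{cond}(HC)=1$ means that $C$ is a multiple of $H^{-1}$.

**The algorithm without cumulation.** Cumulation for the covariance matrix is switched off by $c_c=1$.

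**Theorem 1.** *Let $d\ge2$, $\lambda=2$, $c_c=1$ and $0<c_1<1$, and fix the initial state.*

*(i) The sequence $(C_k)$ does not depend on $f$, and $\frac1k\ln\operatorname{cond}(C_k)$ converges almost surely to a positive constant.*

*(ii) With exact selection on convex quadratics, for every $H$ and Lebesgue-almost every $x^*$, the probability that $\frac1k\ln|X_k-x^*|$ has a finite negative limit is zero.*

*Proof: see Section 5.1.*

**Convergence with cumulation and wrong comparisons.** We describe the length of the paths by an integer $n$ and assume, for some $D\ge1$,

$$c_\sigma,\;c_c,\;\gamma\in\Big[\frac1{Dn},\frac Dn\Big],\qquad 0<c_1\le\frac D{n^2}.\tag{2}$$

The default parameters have this form with $n$ of order $d$. The initial state enters through

$$\Psi_0=\ln\frac{\operatorname{tr}(HC_0)}{d\,\det(HC_0)^{1/d}},\qquad \omega=\ln^+\frac{|C_0^{1/2}\nabla f(X_0)|}{\sigma_0\operatorname{tr}(HC_0)},\qquad r_0=\frac{\sigma_0\operatorname{tr}(HC_0)}{\sqrt{\lambda_{\min}(HC_0)}}.$$

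We have $0\le\Psi_0\le\ln\operatorname{cond}(HC_0)$, and $\omega=0$ if $\sigma_0$ is large enough.

**Theorem 2.** *Let $\lambda$ be even, $0\le\rho<2/(\lambda+2)$, $L,D\ge1$ and $0<\delta<1$. There is a constant $K$, depending only on these numbers, with the following property. Suppose that $f$ is $C^2$ with $H\preceq\nabla^2f\preceq LH$ and minimizer $x^*$, that selection has error at most $\rho$, and that (2) holds with $n\ge Kd$. Then, from every initial state, almost surely all limit points of $\frac1k\ln|X_k-x^*|$ lie in $[-(1+\delta)\gamma,-(1-\delta)\gamma]$. Moreover, for every $N$, with probability at least $1-\delta$,*

$$\ln\frac{|X_N-x^*|_H}{r_0}\le-(1-\delta)\gamma N+K\Big(\frac{\Psi_0}{nc_1}+n\omega+\frac nd+\ln n\Big).$$

*Proof: see Section 5.2.*

The proof compares the trace and the determinant of $HC_k$, a device from the analysis of quasi-Newton methods [Powell, 1976, Byrd and Nocedal, 1989]. Step-size control keeps the gradient small relative to the steps, and convexity then makes the path short in the $H$-norm. The path thus adds little to the trace, and so it cannot add much to the determinant. Hence $s_k$ is short on average, and $\sigma_k$ decreases at nearly its maximal rate.

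**Learning the inverse Hessian.** Theorem 2 does not identify the covariance matrix. This is the subject of our main result.

**Theorem 3.** *Let $0\le\rho<1/2$. There is a constant $K_0$, depending only on $\rho$, such that for all $d\ge2$, $D\ge1$ and $\delta>0$ there are $n_0$ and $\delta_0>0$ with the following property. Let $\lambda=2$, let selection have independent errors of rate $\rho$, and let (2) hold with $n\ge n_0$ and $c_1\le\delta_0/n^2$. Then, on every convex quadratic and from every initial state,*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Pr\Big(\operatorname{cond}(HC_k)>1+\frac{K_0}{\sqrt d}\Big)\le\delta .$$

*Proof: see Section 5.3.*

**Where does the Hessian come from?** Freeze $\sigma$ and $C$. Since the strategy is not elitist, its parent keeps fluctuating around $x^*$. Up to a scalar weight inside the expectation, the covariance of these fluctuations is exactly proportional to $H^{-1}$, whatever $C$ is; see (12). This resembles the equipartition effect described for noisy strategies by Beyer and Arnold [2003]. A long path telescopes to nearly a multiple of $X_k-x^*$. The rank-one update therefore estimates the covariance of the *position*, much as in the adaptive Metropolis algorithm [Haario et al., 2001]. The proof has to remove the weight and to exclude matrices so degenerate that the parent has no time to equilibrate.

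## 4 Application to Outliers and Scope of the Results

**Outliers.** Suppose that each evaluation returns $f(x)$ plus independent noise whose fixed law has an atom of mass $a>0$ and is otherwise arbitrary. The worse of two offspring can win only if its noise is strictly smaller, which has probability at most $(1-a^2)/2$. Theorem 2 therefore applies to the $(1,2_m)$-CMA-ES for any proportion of outliers below one, without moment assumptions or re-evaluations. For $\lambda=2$, the condition $\rho<1/2$ is optimal, because $\rho=1/2$ permits selection by a fair coin.

**Number of evaluations.** On a quadratic, take $n=\lceil Kd\rceil$, $c_1$ of order $n^{-2}$ and $\omega=0$. Distance $r<r_0/2$ is then reached with probability $1-\delta$ within $O(d^2\Psi_0+d\ln(dr_0/r))$ evaluations. A fixed admissible error probability changes only the constant.

**Limitations.** Theorem 2 covers the orders of the default parameters but not their numerical values, and it does not assert that the limit in Theorem 1(ii) exists. In Theorem 3, $n_0$ and $\delta_0$ are independent of $H$, but we do not quantify their dependence on $d$. We leave open whether the term $K_0/\sqrt d$ can be made arbitrarily small in a fixed dimension.

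## 5 Appendix

Throughout, $\eta=c_1$.

### 5.1 Proof of Theorem 1

*Proof.* (i) With $\mathcal N_k=\mathcal N_k^1$ we have $C_{k+1}=A_k((1-\eta)I+\eta\mathcal N_k\mathcal N_k^T)A_k$, which does not involve $f$. Define $F_0=A_0$ and $F_{k+1}=F_kM_k$, where

$$M_k=\big((1-\eta)I+\eta\tilde{\mathcal N}_k\tilde{\mathcal N}_k^T\big)^{1/2},\qquad\tilde{\mathcal N}_k=F_k^{-1}A_k\mathcal N_k .$$

By induction $F_kF_k^T=C_k$, so $F_k^{-1}A_k$ is orthogonal and the $\tilde{\mathcal N}_k$ are i.i.d. standard normal. The law of $M_k^TM_k$ is invariant under orthogonal conjugation. For such products, the sum of the $j$ largest Lyapunov exponents is half the expected log-determinant of the leading $j\times j$ block of $M_k^TM_k$ [Newman, 1986]. With independent standard normal $\xi_i$, the exponents are thus

$$\ell_j=\tfrac12\ln(1-\eta)+\tfrac12E\ln\Big(1+\frac{\eta\xi_j^2}{1-\eta+\eta\sum_{i<j}\xi_i^2}\Big).$$

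They are strictly decreasing in $j$. By Oseledets' theorem, the singular values of $A_k$ are almost surely $e^{(\ell_j+o(1))k}$, which proves (i).

(ii) Oseledets' theorem also gives a random unit vector $v$ with $|A_kv|=e^{(\ell_d+o(1))k}$. For a unit vector $u\perp v$, the min-max principle shows that $|A_ku|+|A_kv|$ is at least the second smallest singular value. Hence $|A_ku|\ge e^{(\ell_{d-1}-o(1))k}$, uniformly in $u$.

Selection is determined by the sign of $\nabla_k\cdot A_k\mathcal N_k$, where $\nabla_k=H(X_k-x^*)$. For $x^*\ne X_0$, this number is almost surely never zero. By Borel–Cantelli, eventually

$$|\nabla_k\cdot A_k\mathcal N_k|\ge k^{-2}|A_k\nabla_k|,\qquad |A_k\mathcal N_k|\ge k^{-2}\|A_k\|,\qquad|\mathcal N_k|\le k .$$

By Fubini's theorem, it suffices to fix the samples and show that the set of $x^*$ with these properties and with a finite limit $c<0$ is null.

For such an $x^*$, the step lengths give $\sigma_k\le e^{(c-\ell_1+o(1))k}$. Therefore

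$$|H^{-1}v\cdot\nabla_k|=|v\cdot(X_k-x^*)|\le\sum_{j\ge k}\sigma_j|A_jv||\mathcal N_j|=o(|\nabla_k|).$$

Since $v\cdot H^{-1}v>0$, the component of $\nabla_k$ orthogonal to $v$ is eventually comparable to $|\nabla_k|$. Thus $|A_k\nabla_k|\ge e^{(c+\ell_{d-1}-o(1))k}$. Consequently there are rationals $c'<c''<0$ and an integer $J$ such that, for all $k$,

$$|X_k-x^*|\le Je^{c'k},\qquad|\nabla_k\cdot A_k\mathcal N_k|>J^{-1}e^{c''k}|v\cdot A_k\mathcal N_k|.$$

Suppose that two minimizers with the same $(c',c'',J)$ differ by $tH^{-1}v$, with $t\neq0$ small. Take the largest $k$ with $|t|\le J^{-1}e^{c''k}$. The two runs make the same first $k$ decisions, so they share $X_k$, and $|t||H^{-1}v|\le2Je^{c'k}$. For small $t$, this contradicts $|t|>J^{-1}e^{c''(k+1)}$. Our set therefore meets each line of direction $H^{-1}v$ in a countable set, and is null. ∎

### 5.2 Proof of Theorem 2

**Notation.** Replace $X_k$, $p_k$, $A_k$ by $H^{1/2}(X_k-x^*)$, $H^{1/2}p_k$, $H^{1/2}A_k$. Then (1) holds with $C_k=A_kA_k^T$, the minimizer is $0$, and $I\preceq\nabla^2f\preceq LI$. The matrices $A_j^{-1}A_k$ are unchanged.

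The letter $K$ and the symbols $\lesssim,\asymp$ now denote constants depending only on $\lambda,\rho,L,D$. Further dependence is shown by a subscript. We take $\varepsilon=d/n$ sufficiently small. In particular $n$ is large and $\eta\le c_c\le1/2$. Put $q_0=0$ and

$$T_k=\operatorname{tr}C_k,\quad G_k=|A_k^T\nabla f(X_k)|,\quad\theta_k=\frac{G_k}{\sigma_kT_k},\quad u_k=\sigma_k^2T_k,\quad g_k=u_k\theta_k,$$

$$q_{k+1}=A_k^{-1}p_{k+1},\qquad h_k=\frac{|p_{k+1}|^2}{T_k}\le|q_{k+1}|^2,\qquad y_k=\sum_l\frac{|A_k\mathcal N_k^l|^2}{T_k}.$$

Let $\xi^l$ be the coordinate of $\mathcal N_k^l$ along $A_k^T\nabla f(X_k)$, or along any fixed direction if this vector vanishes. Set $\zeta_k=|\xi^1|$ if the selected offspring is at least as good as both members of the first pair, and $\zeta_k=-\sum_l|\xi^l|$ otherwise. Then

$$f(X_{k+1})\le f(X_k)-g_k\zeta_k+Lu_ky_k,\qquad E[\zeta_k\mid\mathcal F_k]\ge\alpha:=\sqrt{2/\pi}\,(1-\rho-\rho\lambda/2)>0.\tag{3}$$

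Let $t=\lceil(nd)^{1/6}\rceil$ and $w=t^3\asymp\sqrt{nd}$, so that $d\le w\le n$. With a constant $\Lambda$ fixed in Lemma 2, call iteration $k$ *typical* if

- (T1) $|s_k|^2\le\Lambda n$ and $|q_k|^2\le\Lambda n$;
- (T2) $|\sum_{i=k}^{k+j-1}Z_i|\le\Lambda w$ for all $j\le w$;
- (T3) $\sum_{i=k}^{k+t-1}(|\zeta_i|+y_i)\le\Lambda t$ and $\sum_{i=k}^{k+t-1}(\zeta_i-\alpha/2)\ge0$;
- (T4) $\sum_{i=k}^{k+j-1}\min(g_i/u_k,t^2)(\zeta_i-\alpha/2)\ge-w$ for all $j\le w$.

Set $b_k=0$ if $k$ is typical, and $b_k=1+|s_k|^2+|q_k|^2+y_k$ otherwise. Write

$$B_N=\sum_{k\le N+3n}b_k,\qquad S_N=\sum_{k\le N}|s_k|^2,\qquad Q_N=\sum_{k\le N}|q_k|^2 .$$

An interval is *clean* if all its iterations are typical. Let $\tau_0=0$, and let $\tau_{m+1}$ minimize $\theta$ over $[\tau_m+n,\tau_m+3n)$. The *epoch* $[\tau_m,\tau_{m+1})$ is *regular* if $[\tau_m,\tau_m+3n]$ is clean and $\theta_{\tau_m}\le K_1$, with $K_1$ fixed in Lemma 4. Epochs are used only in pathwise arguments, so the $\tau_m$ need not be stopping times.

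*Proof of the theorem.* Put $R_N=\Psi_0/\eta+n^2(\omega+1/d)+n^3B_N$. Lemmas 5 and 6 below give, for any sufficiently small $\delta'$ and then sufficiently small $\varepsilon$,

$$S_N/d+\sum_{k<N}h_k\lesssim\delta'N+R_N .$$

Use $|s|/\chi_d\le\delta/4+2|s|^2/(\delta d)$, and take $\delta'$ to be a small multiple of $\delta^2$. This gives

$$\ln(\sigma_N/\sigma_0)\le-(1-\delta/2)\gamma N+KR_N/(\delta n).$$

Next, $|X_N|\le|\nabla f(X_N)|\le\theta_N\sigma_NT_N/\sqrt{\lambda_{\min}(C_N)}$. Here $\ln(T_N/T_0)\le\eta\sum_{k<N}h_k$ and $C_N\succeq(1-\eta)^NC_0$. Since $\eta\lesssim\gamma/n$, Lemma 4 yields

$$\ln(|X_N|/r_0)\le-(1-3\delta/4)\gamma N+KR_N/(\delta n)+K\ln n .$$

By Lemma 2 and Markov's inequality, $Kn^2B_N/\delta\le\delta\gamma(N+3n)/4$ with probability at least $1-\delta$. By the same lemma, this also holds almost surely for all large $N$. Both upper bounds follow.

Finally, $\Pr(|X_{k+1}|\le k^{-2}\sigma_k\sqrt{\lambda_{\min}(C_k)}\mid\mathcal F_k)\lesssim k^{-2}$ and $\sigma_k\ge e^{-\gamma k}\sigma_0$. By Borel–Cantelli, $\liminf\frac1k\ln|X_k|\ge-\gamma-\eta\ge-(1+\delta)\gamma$. ∎

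**Lemma 1.** *The matrix $U_k=A_k^{-1}A_{k+1}$ satisfies $U_kU_k^T=(1-\eta)I+\eta q_{k+1}q_{k+1}^T$ and $\|U_k^{\pm1}-I\|\le2\eta(1+|q_{k+1}|^2)$. Moreover,*

$$q_{k+1}=(1-c_c)U_{k-1}^{-1}q_k+\beta_cZ_k,\tag{4}$$

$$1+\theta_{k+1}\le e^{\gamma+\eta(2+|q_{k+1}|^2)}(1+\theta_k+L\sqrt{y_k}).\tag{5}$$

*Proof.* The two identities follow from (1), with $U_{-1}=I$. For the norm bound, use the original symmetric roots and drop the indices of $p_{k+1},q_{k+1}$. Put $A=A_k$, $\tilde A=A_{k+1}/\sqrt{1-\eta}$ and $\eta'=\eta/(1-\eta)$. Since $\tilde A^2-A^2=\eta'pp^T$, the matrix $M=A^{-1}\tilde A-I$ solves

$$AM+M\tilde A=\eta'q\tilde q^T\tilde A,\qquad\tilde q=\tilde A^{-1}p,\quad|\tilde q|\le|q|.$$

Take an eigenbasis of $A$ on the left and one of $\tilde A$ on the right. Then $|M_{ij}|\le\eta'|q_i||\tilde q_j|$, so $\|M\|\le\eta'|q|^2$. Together with $\|U_k^{-1}\|\le(1-\eta)^{-1/2}$, this gives the norm bounds. Finally, (5) follows from

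$$|A_k^T(\nabla f(X_{k+1})-\nabla f(X_k))|\le L\sigma_kT_k\sqrt{y_k},\tag{6}$$

together with $\sigma_{k+1}\ge e^{-\gamma}\sigma_k$ and $T_{k+1}\ge(1-\eta)T_k$. ∎

**Lemma 2.** *For a sufficiently large constant $\Lambda$, both $\sup_kEb_k$ and, almost surely, $\limsup B_N/N$ are at most $Kne^{-t/K}$.*

*Proof.* For a unit vector $v$, we have $E[e^{v\cdot Z_i}\mid\mathcal F_i]\le\lambda e^{1/2}$. Apply the maximal inequality for nonnegative supermartingales on a $\frac12$-net of the sphere with at most $5^d\le5^w$ points. For large $\Lambda$, (T2) then fails with conditional probability at most $e^{-w}$.

The variables $\zeta_i$ are conditionally sub-Gaussian, and $E[e^{y_i/4}\mid\mathcal F_i]\le2^{\lambda/4}$ by Jensen's inequality. By (3),

$$E[e^{-a(\zeta_i-\alpha/2)}\mid\mathcal F_i]\le e^{-a\alpha/4}\qquad(0\le a\le1/K).$$

Chernoff's bound applies to (T3). The maximal inequality applies to (T4) after multiplying the sum by $1/(Kt^2)$. Thus the event $\mathcal A_k\in\mathcal F_{k+w}$ that one of (T2)–(T4) fails satisfies $\Pr(\mathcal A_k\mid\mathcal F_k)\le Ke^{-t/K}$.

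For (T1), let $c=c_c$. The first term in (4) has squared norm at most $(1-c)|q_k|^2$. Summing a Gaussian integral over the $\lambda$ candidates gives

$$E[e^{|q_{k+1}|^2/8}\mid\mathcal F_k]\le\lambda e^{dc/2}e^{(1-c/2)|q_k|^2/8}.$$

For large $\Lambda$, the variable $V_k=\exp(|q_k|^2/16-\Lambda n/32)$ therefore satisfies $E[V_{k+1}^2\mid\mathcal F_k]\le(V_k^2)^{1-c/2}$. It follows that $EV_k^2\le1$ and $E[V_{k+1}\mid\mathcal F_k]\le(1-c/2)V_k+c/2$. The strong law for $L^2$-bounded martingale differences gives $\limsup\frac1N\sum_{k\le N}V_k\le1$. The same holds for the variable $V_k'$ built from $s_k$. Now

$$b_k\lesssim(n+y_k)1_{\mathcal A_k}+e^{-n/K}(V_k+V_k').$$

By Cauchy–Schwarz, the first term has conditional mean $\lesssim ne^{-t/K}$. Applying the same strong law to it along each residue class modulo $w$ completes the proof. ∎

**Lemma 3.** *Shift time so that a clean interval is $[0,3n]$, and put $\Delta_{jk}=|A_0^{-1}(X_k-X_j)|$. For $0\le j\le k\le3n$:*

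*(a) $\|(A_j^{-1}A_k)^{\pm1}\|\lesssim1$, $T_k\asymp T_0$ and $\sigma_j\lesssim\sigma_k$. If $k-j\le w$, then $\sigma_j\asymp\sigma_k$.*

*(b) $\Delta_{jk}\lesssim w\sigma_j+\sum_{i=j}^{k-1}\sigma_i$.*

*(c) If $\sum_{i=1}^\ell|s_i|\le Rn\sqrt d$ for some $\ell\in[n,3n]$ with $\ell\ge k$, then $\sigma_k\asymp_R\sigma_0$ and $\Delta_{jk}\lesssim_R\varepsilon^{1/4}n\sigma_0$.*

*(d) $f(X_k)-f(X_j)\le\sum_{i=j}^{k-1}u_i(K-\theta_i/K)+Kwu_j(1+\theta_j)$.*

*(e) If $k\ge n$, then $\sum_{i<k}\sigma_i^2\theta_i\lesssim\sum_{i<k}\sigma_i^2+\theta_0\sigma_0(\Delta_{0k}+w\sigma_0)$.*

*Proof.* By (T1) and Lemma 1, $\|U_i^{\pm1}-I\|\lesssim1/n$ and $-K/n\le\ln(\sigma_{i+1}/\sigma_i)\le K/w$. This gives (a). Summation by parts gives

$$\Big|\sum_{i=j}^{k-1}M_iZ_i\Big|\le\Big(\|M_{k-1}\|+\sum_{i=j}^{k-2}\|M_{i+1}-M_i\|\Big)\max_{j<l\le k}\Big|\sum_{i=j}^{l-1}Z_i\Big|.\tag{7}$$

For (b), apply (7) with $M_i=\sigma_iA_0^{-1}A_i$ and (T2) on successive windows of length $w$. A window starting at $l$ contributes $\lesssim w\sigma_l$. Except for the first window, this is comparable to the sum of the $\sigma_i$ over the preceding one.

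In (c), the total variation of $\ln\sigma_i$ on $[0,\ell]$ is $\lesssim1+R$. We have

$$s_k-s_j=\beta_\sigma\sum_{i=j}^{k-1}Z_i-c_\sigma\sum_{i=j}^{k-1}s_i,\tag{8}$$

so $|s_k-s_j|\lesssim(k-j+w)/\sqrt n$. Among any $\lceil\varepsilon^{1/4}n\rceil$ consecutive indices in $[1,\ell]$, one has $|s_i|\le R\varepsilon^{1/4}\sqrt n$. Hence $|s_i|\lesssim_R\varepsilon^{1/4}\sqrt n$ throughout $[0,\ell]$. By (8), the partial sums of the $Z_i$ are $\lesssim_R\varepsilon^{1/4}n$, and (7) gives (c).

For (d), inequality (6) gives $|g_{i+1}-g_i|\lesssim g_i/w+u_i\sqrt{y_i}$. By (T3), on a stretch of at most $t$ iterations starting at $l$, the oscillation of $g$ is $\lesssim t^{-2}\max g+tu_l$.

Consider a window that starts at $l$, has length at most $w$, and consists of full stretches. Write $g_i=\min(g_i,t^2u_l)+g_i'$. By (T4), the first part contributes at least $-wu_l$ to $\sum g_i(\zeta_i-\alpha/2)$. On a stretch where $g'$ is not identically zero, the oscillations of $g$ and $g'$ are $\lesssim\max g/t$. Comparing $g'$ with its first value and using (T3), we get

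$$\sum g_i'(\zeta_i-\alpha/2)\ge-K\max g\ge-\frac Kt\sum g_i$$

on that stretch. Since $t$ is large, $\sum g_i\zeta_i\ge\frac\alpha4\sum g_i-wu_l$ on the window. Also $\sum u_iy_i\lesssim\sum u_i$ there.

Now split $[j,k)$ into an initial piece shorter than $t$ and such windows, all but the last of length $w$. On the initial piece, $\sum g_i$ and the increase of $f$ are both $\lesssim t(g_j+tu_j)\le wu_j(1+\theta_j)$. Sum (3), and absorb each later term $wu_l$ into the preceding window as in (b). This proves (d).

Part (e) follows from (d) and the convexity bound $f(X_0)-f(X_k)\le G_0\Delta_{0k}$. ∎

**Lemma 4.** *For a sufficiently large constant $K_1\ge2$, the number $I_N$ of irregular epochs starting in $[0,N]$ satisfies $I_N\lesssim\omega+nB_N$. Moreover, $\ln(1+\theta_N)\lesssim\omega+\ln n+nB_N$, and $\theta_k\lesssim n$ in regular epochs.*

*Proof.* On a clean interval $[0,3n]$, let $\theta^*=\min_{n\le k<3n}\theta_k$. Suppose first that $\sigma_{2n}\ge J\sigma_0$. By Lemma 3(a), the sums of $\sigma_i$ and $\sigma_i^2$ over $[0,3n)$ are comparable to those over $[2n,3n)$, where $\sigma_0\lesssim\sigma_i/J$. Parts (b) and (e) with $k=3n$ give $\theta^*\lesssim1+\theta_0/J$. Fix a large constant $J$.

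If $\sigma_{2n}<J\sigma_0$, the step-size update shows that (c) applies with $\ell=2n$ and a constant $R$. Then (e) with $k=2n$ gives $\theta^*\lesssim1+\varepsilon^{1/4}\theta_0$. In both cases, $\theta^*\le(K_1+\theta_0)/4$ for a suitable $K_1$.

Return to the original time and put $l_m=\lceil\log_2^+(\theta_{\tau_m}/K_1)\rceil$, so that $l_0\lesssim\omega$. If $[\tau_m,\tau_m+3n]$ is clean, then $l_{m+1}\le(l_m-1)^+$. In every case, (5) gives

$$1+\theta_k\le e^{K+\sum b_i}\Big(1+\theta_{\tau_m}+L\sum\sqrt{y_i}\Big)$$

on this interval, where the sums run over the interval and $y_i\le\Lambda t+b_i$. If the interval is not clean, then $\sum b_i\ge1$, and hence $l_{m+1}\le l_m+Kn\sum b_i$.

An irregular epoch either lowers $l_m$ or has an interval that is not clean. Each iteration lies in at most four of these intervals. This gives the first two claims. The last follows from the display and (T3). ∎

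**Lemma 5.** *For every $\delta'\in(0,1)$ and sufficiently small $\varepsilon$, with a constant independent of $\delta'$,*

$$\sum_{k<N}h_k\lesssim\delta'(N+S_N/d)+n^2(\omega+1/d)+n^3B_N .$$

*Proof.* Consider a regular epoch, shifted to start at $0$, and put $a=\sum_{i=1}^{3n}|s_i|/(n\sqrt d)$. We first show that

$$\max_{k\le3n}\Big|\sum_{i<k}A_iZ_i\Big|^2\le\delta'nT_0(1+a^2).\tag{9}$$

Strong convexity gives

$$\tfrac12|X_k-X_0|^2\le f(X_k)-f(X_0)+G_0\Delta_{0k}.\tag{10}$$

Put $\Omega_k=w\sigma_0+\sum_{i<k}\sigma_i\lesssim n\sigma_k$. Lemma 3(b,d) gives $|X_k-X_0|^2\lesssim T_0\sigma_k\Omega_k$. With $\nu_i=1/\sigma_{i-1}-1/\sigma_i$,

$$\sum_{i<k}A_iZ_i=\frac{X_k-X_0}{\sigma_{k-1}}+\sum_{i=1}^{k-1}\nu_i(X_i-X_0).$$

We have $\sum|\nu_i|\sigma_i\lesssim1+a$. Also $|\nu_i|\le\nu_i+K/(n\sigma_i)$, so summation by parts gives $\sum|\nu_i|\Omega_i\lesssim n$. By Cauchy–Schwarz, the left side of (9) is $\lesssim nT_0(1+a)$. This proves (9) when $a$ exceeds some $R=R(\delta')$.

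If $a\le R$, Lemma 3(c) applies, and it suffices to show $|X_k-X_0|^2\lesssim_R\varepsilon^{1/8}nu_0$. For $k\le\ell:=\lceil\varepsilon^{1/8}n\rceil$, this follows from the bound above. For $k>\ell$, part (e) gives $\sum_{i<3n}\theta_i\lesssim_Rn$, so some $j\in[k-\ell,k)$ has $\theta_j\lesssim_R\varepsilon^{-1/8}$. By convexity and (c),

$$f(X_j)-f(X_0)\le KG_j\Delta_{0j}\lesssim_R\varepsilon^{1/8}nu_0 .$$

Part (d) gives the same upper bound for $f(X_k)-f(X_j)$. Inserting both into (10) proves (9).

Now let $P_m=|p_{\tau_m}|^2/T_{\tau_m}$, and let $a_m$ be the value of $a$ in epoch $m$. In a regular epoch, (9) and summation by parts in the recursion for $p$ give

$$P_{m+1}\le(1-1/K)P_m+K\delta'(1+a_m^2),\qquad h_k\lesssim P_m+\delta'(1+a_m^2).$$

Here we used $(1-c_c)^2/(1-\eta)\le1-c_c$ and the fact that epochs have length at least $n$. In an irregular epoch, $h_k\le\Lambda n+b_{k+1}$ and $P_{m+1}\le2(\Lambda n+b_{\tau_{m+1}})$. Summing over the epochs that start before $N$,

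$$\sum_{k<N}h_k\lesssim\delta'n\sum_{m\text{ regular}}(1+a_m^2)+n^2I_N+nB_N .$$

By Cauchy–Schwarz, $n\sum a_m^2\lesssim(S_N+n^2)/d$, where $n^2$ accounts for typical iterations after $N$. Lemma 4 completes the proof. ∎

**Lemma 6.** *We have $Q_N\lesssim d\big(\sum_{k<N}h_k+\Psi_0/\eta\big)+B_N$ and $S_N\lesssim Q_N+n^2B_N$.*

*Proof.* With $\eta'=\eta/(1-\eta)$,

$$T_{k+1}=(1-\eta)(1+\eta'h_k)T_k,\qquad\det C_{k+1}=(1-\eta)^d(1+\eta'|q_{k+1}|^2)\det C_k .$$

Since $\det C_N\le(T_N/d)^d$, we get

$$\sum_{k\le N}\ln(1+\eta'|q_k|^2)\le d\Big(\Psi_0+\eta'\sum_{k<N}h_k\Big).$$

For typical $k$, the logarithm is at least $\eta'|q_k|^2/2$. This gives the first bound.

By (4), the vector $z_k=(\beta_c/\beta_\sigma)s_k-q_k$ satisfies

$$z_{k+1}=(1-c_\sigma)z_k+\big[(1-c_\sigma)I-(1-c_c)U_{k-1}^{-1}\big]q_k .$$

The bracket has norm $\lesssim1/n$ for typical $k$, and $\lesssim1$ always. Young's convolution inequality gives $\sum_{k\le N}|z_k|^2\lesssim Q_N+n^2B_N$, and the second bound follows. ∎

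### 5.3 Proof of Theorem 3

We keep the notation of Section 5.2. Now $f(x)=|x|^2/2$, $Z_k=\pm\mathcal N_k^1$ and

$$E[Z_k\mid\mathcal F_k]=-\alpha A_k^TX_k/G_k,\qquad\alpha=(1-2\rho)\sqrt{2/\pi}.$$

For a positive definite $C$ of trace one, the *frozen chain* moves from $x$ to $x+Y$, where $Y=\pm C^{1/2}\mathcal N$. The sign is chosen to make $x\cdot Y\le0$ and is then reversed with probability $\rho$. Lemma 7 below describes its invariant law $\pi_C$ and provides a constant $K_2(\rho)$. We take $K_0=2K_2$. Steps 4 and 5 use the occupation-measure method of stochastic averaging [Kushner and Yin, 2003].

*Proof.* In this proof, constants may also depend on $d$. The number $\delta_0$ is fixed in Steps 1 and 2. If the theorem fails, there is a sequence of instances with $n\to\infty$ that violate its conclusion. In each instance, choose $N$ such that the average exceeds $\delta$ and

$$N\ge e^n\big(\omega+(1+\Psi_0)/\eta\big).$$

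Let $k$ be uniform on $\{1,\dots,N\}$ and independent of the run. Write $\bar E$ for the joint expectation, and $\bar E'$ for its restriction to the event that $k$ is *regular*, meaning that it lies in a regular epoch. Call a quantity *negligible* if it is $O(n^{-j})$ for every $j$. By Lemmas 2 and 4, the quantities $EI_N/N$, $EB_N/N$ and $\bar E[1+|s_k|^2+|q_k|^2;\ k\text{ irregular}]$ are negligible.

**Step 1: $\bar E'\theta_k^{12}\lesssim1$.** Fix an integer $m\ge0$. Let $\tau$ be the first $j\ge mn$ with $\theta_j\le K_1$. Let $\tau'$ be the minimum of $(m+4)n$ and the first $j\ge\tau$ with $|q_j|^2>\Lambda n$. For $\tau\le j<\tau'$, the matrix $W_j=A_\tau^{-1}A_j$ satisfies $\|W_j-I\|\lesssim\delta_0$ by Lemma 1.

Use an eigenbasis of $A_\tau^TA_\tau/T_\tau$, with eigenvalues $\mu_i\le1$, and define

$$\tilde\sigma_j=\sigma_je^{\gamma(j-\tau)},\qquad z_j=\frac{A_\tau^TX_j}{\tilde\sigma_jT_\tau},\qquad V_j=\sum_i\frac{\phi(z_{j,i})}{\mu_i},\qquad\phi(z)=\big((|z|-K_1)^+\big)^{13}.$$

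Then $V_\tau=0$, and $\tilde\sigma_j\asymp\sigma_j$ and $|z_j|\asymp\theta_j$ before $\tau'$. Since $\tilde\sigma_j$ is nondecreasing,

$$V_{j+1}\le\sum_i\mu_i^{-1}\phi\Big(z_{j,i}+\frac{\sigma_j}{\tilde\sigma_j}\mu_i(W_jZ_j)_i\Big).$$

With $\phi'$ applied coordinatewise, Taylor's formula gives

$$E[V_{j+1}-V_j\mid\mathcal F_j]\le-\alpha\frac{\sigma_j}{\tilde\sigma_j}\frac{\phi'(z_j)\cdot W_jW_j^Tz_j}{|W_j^Tz_j|}+K(1+|z_j|^{11}).$$

We have $|\phi'(z)|\lesssim|z|^{12}$, and $\phi'(z)\cdot z\gtrsim|z|^{13}$ for large $|z|$. For small $\delta_0$, the right side is therefore at most $K-\theta_j^{12}/K$. Optional stopping gives $E\sum_{\tau\le j<\tau'}\theta_j^{12}\lesssim n$.

If $[mn,(m+4)n]$ is clean, a regular epoch starting in $[mn,(m+1)n)$ is contained in $[\tau,\tau')$. The other regular epochs contribute a negligible amount, because $\theta\lesssim n$ in them. Summing over $m$ proves the claim.

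**Step 2: the paths have length $O(n^{-1/2})$.** Put $v_j=X_j/\sigma_j-(1-c_c)p_j/\beta_c$ and $\vartheta_j=|A_j^Tv_j|/T_j$. By (1),

$$
\begin{aligned}
v_j&=(1-c_c)v_{j-1}+\Big(1-(1-c_c)\frac{\sigma_j}{\sigma_{j-1}}\Big)\frac{X_j}{\sigma_j}\\
&=\frac{\sigma_{j-1}}{\sigma_j}v_{j-1}+\Big(\frac{\sigma_{j-1}}{\sigma_j}-1+c_c\Big)\frac{p_j}{\beta_c}.
\end{aligned}\tag{11}
$$

For regular $j$ and small $\delta_0$, the first line and Lemma 1 give

$$\vartheta_j\le(1-c_c/2)\vartheta_{j-1}+\frac Kn(1+|s_j|)\theta_j .$$

Directly from its definition, $\vartheta_j\lesssim n$ for regular $j$. There are at most $I_N+1$ maximal runs of regular iterations. Young's inequality on each run yields

$$\bar E'\vartheta_k^l\lesssim1+\bar E'\big[(1+|s_k|)^l\theta_k^l\big],\qquad l=2,3 .$$

Writing $|p_k|^2=A_k^{-1}p_k\cdot A_k^Tp_k$, we obtain $h_{k-1}\lesssim|q_k|(\theta_k+\vartheta_k)/\sqrt n$. Lemma 6, Cauchy–Schwarz and Step 1 then give

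$$\bar E(|s_k|^2+|q_k|^2)\lesssim\frac1n\big(1+\bar E'[|s_k|^2\theta_k^2]\big).$$

Splitting at $\theta_k^2=\sqrt n$ and using (T1) and Step 1, the last expectation is at most $\sqrt n\,\bar E|s_k|^2+K$. Hence

$$\bar E(|s_k|^2+|q_k|^2)\lesssim1/n .$$

By (T1), $\bar E'|s_k|^4\lesssim1$. Hölder's inequality now gives $\bar E'\vartheta_k^3\lesssim1$.

**Step 3: $\operatorname{cond}(C_k)$ is tight.** The idea is that the steps would perform a nearly free random walk in a direction with a tiny eigenvalue, which Step 2 forbids.

Fix $m$. By (8) and Step 2, $\bar E|\sum_{i=k}^{k+m-1}Z_i|\le K$ for large $n$, with $K$ independent of $m$. Let $\mathcal A=\{\operatorname{cond}(C_k)>R\}$. Choose a unit vector $e$, measurably at time $k$, with $|A_ke|^2=\lambda_{\min}(C_k)$ and $e\cdot A_k^TX_k\le0$. For $k\le i<k+m$, put

$$\nu_i=E[e\cdot Z_i\mid\mathcal F_i]=-\alpha\,e\cdot A_i^TX_i/G_i .$$

On $\mathcal A$,

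$$e\cdot A_i^TX_i\le\sqrt{T_k/R}\,|X_i-X_k|+\|A_k^{-1}A_i-I\|\,|A_k^TX_i| .$$

As $n\to\infty$, we have $A_k^{-1}A_i\to I$ and $\sigma_i/\sigma_k\to1$ in probability. The variables $|X_i-X_k|/(\sigma_k\sqrt{T_k})$ and $\theta_i$ are tight. So is $1/\theta_i$, because $A_{i-1}^TX_i/(\sigma_{i-1}T_{i-1})$ is one of two conditionally Gaussian vectors with standard deviation at least $1/d$ in some direction. Since $|\nu_i|\le1$, the negative parts satisfy

$$\lim_{R\to\infty}\limsup_{n\to\infty}\bar E[\nu_i^-;\mathcal A]=0 .$$

Write $\sum_ie\cdot Z_i=M+\sum_i\nu_i$. The martingale part $M$ has conditional mean zero, so $\bar E[\sum\nu_i;\mathcal A]\le K$. Using $|\sum\nu_i|\le\sum\nu_i+2\sum\nu_i^-$, we get

$$\bar E[|M|;\mathcal A]\le2K+2\sum_i\bar E[\nu_i^-;\mathcal A].$$

The increments of $M$ have conditional variance at least $1-2/\pi$ and bounded conditional fourth moments. Given $\mathcal F_k$, therefore, $EM^2\gtrsim m$ and $EM^4\lesssim m^2$, so $E|M|\gtrsim\sqrt m$ by Hölder's inequality. Thus $\lim_R\limsup_n\Pr(\mathcal A)\lesssim m^{-1/2}$. Since $m$ is arbitrary, tightness follows.

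**Step 4: the path becomes a multiple of the position.** Normalize by

$$\hat C_k=\frac{C_k}{T_k},\qquad x_k=\frac{X_k}{\sigma_k\sqrt{T_k}},\qquad\hat v_k=\frac{v_k}{\sqrt{T_k}},\qquad\hat p_k=x_k-\hat v_k=\frac{(1-c_c)p_k}{\beta_c\sqrt{T_k}} .$$

Step 2 gives $\bar E|\hat p_k|^2\lesssim1$. If $\operatorname{cond}(C_k)\le R$, then $|x_k|\lesssim_R\theta_k$ and $|\hat v_k|\lesssim_R\vartheta_k$. Also $|x_k|\ge\theta_k$. Along a subsequence, $(\hat C_k,\hat v_k,x_k)$ therefore converges in law to some $(\hat C,\hat v,x)$, with $\hat C$ positive definite and $x\ne0$ almost surely. We may also assume $n\gamma\to\bar\gamma$ and $nc_c\to\bar c>0$.

Shifting $k$ by one changes its law by at most $1/N$ in total variation. In one iteration, $\hat C_k$ and $\hat v_k$ change by $o(1)$ in probability. Up to such an error, $x_k$ makes a step of the frozen chain, whose kernel is weakly continuous in $(C,x)$ at $x\ne0$. Hence the conditional law of $x$ given $(\hat C,\hat v)$ is invariant. By Lemma 7, it equals $\pi_{\hat C}$ and has mean zero.

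The second line of (11) has the form $\hat v_k=e^a\hat v_{k-1}+b$, with $e^a=\sigma_{k-1}\sqrt{T_{k-1}}/(\sigma_k\sqrt{T_k})$. By Step 2,

$$na\to\bar\gamma,\qquad nb-(\bar\gamma+\bar c)\hat p_k\to0\qquad\text{in }L^1 .$$

In particular, $na$ and $nb$ are uniformly integrable. For $\varphi(v)=1/(1+|v|^2)$, we have uniformly in $v$

$$\varphi(e^av+b)-\varphi(v)=\nabla\varphi(v)\cdot(av+b)+O\big(\min\{|a|+|b|,(|a|+|b|)^2\}\big).$$

Since $n\bar E[\varphi(\hat v_k)-\varphi(\hat v_{k-1})]=O(n/N)$, passing to the limit gives

$$0=E\big[\nabla\varphi(\hat v)\cdot\big(\bar\gamma\hat v+(\bar\gamma+\bar c)(x-\hat v)\big)\big]=-\bar c\,E[\nabla\varphi(\hat v)\cdot\hat v].$$

Thus $\hat v=0$ almost surely.

**Step 5: the averaged covariance update.** By (1),

$$\hat C_k-\hat C_{k-1}=\frac{\eta\beta_c^2}{(1-c_c)^2}\big(\hat p_k\hat p_k^T-|\hat p_k|^2\hat C_{k-1}\big).$$

Let $\Phi$ be smooth and compactly supported on the positive definite matrices of trace one. Divide $\bar E[\Phi(\hat C_k)-\Phi(\hat C_{k-1})]=O(1/N)$ by $\eta\beta_c^2$. The quotient tends to zero by the choice of $N$.

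Irregular $k$ contribute a negligible amount. For regular $k$, the increment of $\hat C_k$ is $O(1/n)$. The difference then vanishes unless $\operatorname{cond}(C_k)$ is bounded, in which case $|\hat p_k|\lesssim\theta_k+\vartheta_k$. The third moments from Steps 1 and 2 give uniform integrability. With $\Gamma(C)=\int xx^T\,d\pi_C$, we obtain

$$E\big\langle\nabla\Phi(\hat C),\ \Gamma(\hat C)-\operatorname{tr}\Gamma(\hat C)\,\hat C\big\rangle=0 .$$

Take $\Phi(C)=\psi\big(\frac1j\ln(\operatorname{tr}C^j\operatorname{tr}C^{-j})\big)$, where $\psi$ is smooth, nonincreasing and zero for large arguments. This function is invariant under scaling of $C$, so the trace term drops out. Let $j\to\infty$. In the notation of Lemma 7, dominated convergence gives

$$E\Big[\psi'(\ln\operatorname{cond}\hat C)\Big(\frac{\Gamma_1}{\mu_1}-\frac{\Gamma_d}{\mu_d}\Big)\Big]=0 .$$

By Lemma 7, the second factor is strictly negative when $\operatorname{cond}\hat C>1+K_2/\sqrt d$. We can choose $\psi'$ supported in this range and negative on any given compact part of it. Hence $\operatorname{cond}\hat C\le1+K_2/\sqrt d$ almost surely. Therefore $\Pr(\operatorname{cond}C_k\ge1+K_0/\sqrt d)\to0$, which contradicts the choice of the instances. ∎

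**Lemma 7.** *Let $C=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$ and $\sum\mu_i=1$. The frozen chain has at most one invariant probability $\pi_C$. Such a law has all moments and mean zero. Its second moments $\Gamma_i=\int x_i^2\,d\pi_C$ are bounded by a constant depending only on $\rho$, and agree for equal eigenvalues. There is $K_2$, depending only on $\rho$, such that*

$$\frac{\Gamma_1}{\mu_1}\ge\frac{\Gamma_d}{\mu_d}\quad\Longrightarrow\quad\frac{\mu_1}{\mu_d}\le1+\frac{K_2}{\sqrt d}.$$

*Proof.* Constants now depend only on $\rho$. The transition densities from any two points are both positive near the origin. There are thus no two disjoint absorbing sets, and the invariant law is unique. It inherits the orthogonal symmetries of $C$.

Put $G=|C^{1/2}x|$, so that $E[Y\mid x]=-\alpha Cx/G$ and $E[YY^T\mid x]=C$. For each $j$, the drift of $|x|^{2j}$ is at most $K'-|x|^{2j-1}/K'$ for some $K'=K'(C,j,\rho)$. The invariant law therefore has all moments. Expectations below refer to the stationary chain.

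*Moment identities.* Put $\bar g=1/(2\alpha)$. Stationarity of $x_i^2$ gives

$$E[x_i^2/G]=\bar g\quad\text{for all }i,\qquad\text{hence}\quad EG=\bar g .\tag{12}$$

Pairing $\mathcal N$ with its reflection in coordinate $i$ shows that $x_iE[Y_iY_j^2\mid x]\le0$ for all $i,j$. Stationarity of $x_i^2x_j^2$ for $i\ne j$, and of $x_i^4$, thus gives

$$2\alpha(\mu_i+\mu_j)E\frac{x_i^2x_j^2}G\le\mu_i\Gamma_j+\mu_j\Gamma_i+\mu_i\mu_j,\qquad4\alpha E\frac{x_i^4}G\le6\Gamma_i+3\mu_i .$$

Let $\Gamma^*=\max_i\Gamma_i$, so that $\Gamma^*\ge EG^2\ge\bar g^2$. It follows that

$$E[x_i^2G]=\sum_j\mu_jE\frac{x_i^2x_j^2}G\le\bar g(1+2\mu_1)(\Gamma^*+\mu_1).$$

By Cauchy–Schwarz and (12), $\Gamma_i^2\le\bar g\,E[x_i^2G]$. Consequently

$$\Gamma^*\le\bar g^2+K\mu_1,\qquad\operatorname{Var}G\lesssim\mu_1,\qquad E[x_i^4/G]\lesssim1 .\tag{13}$$

Now assume $\Gamma_1/\mu_1\ge\Gamma_d/\mu_d$. Then $\Gamma_d\lesssim\mu_d/\mu_1$. For every $g>0$, (12) gives

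$$\bar g\le\Gamma_d/g+E[x_d^2/G;\ G<g].\tag{14}$$

*The largest eigenvalue is small.* After one step, $G$ equals $|C^{1/2}x\pm C\mathcal N|$. The first coordinate shows that $\Pr(G<g)\lesssim g/\mu_1$. Since $x_d^2\le G^2/\mu_d$, the last term of (14) is $\lesssim g^2/(\mu_1\mu_d)$. Taking $g$ to be a small multiple of $\sqrt{\mu_1\mu_d}$ gives $\Gamma_d\gtrsim\sqrt{\mu_1\mu_d}$. Hence

$$\mu_1^3\lesssim\mu_d\le1/d,\qquad\mu_1/\mu_d\lesssim\mu_1^{-2}\le d^2 .$$

This proves the claim for bounded $d$. From now on, $d$ is large and $\mu_1$ is therefore small.

*The smallest eigenvalue is of order $1/d$.* For $a_i\ge0$ and independent standard normal $\xi_i$, the Laplace transform gives $\Pr(\sum a_i\xi_i^2\le r\sum a_i)\le\sqrt{er}$. Split the coordinates into two groups, each with $\sum\mu_i\ge1/3$ and hence $\sum\mu_i^2\ge1/(9d)$. By Anderson's inequality, translating a centered ball does not increase its measure under a centered Gaussian law. Thus

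$$\sup_z\Pr(|z+C\mathcal N/\sqrt2|<g)\lesssim dg^2 .$$

Write $\mathcal N=(\mathcal N'+\mathcal N'')/\sqrt2$ with independent standard normal vectors. If $|C^{1/2}x\pm C\mathcal N|<g\le\bar g/4$, then $G<\bar g/2$, or $|C\mathcal N'|\ge\bar g/8$, or $|C\mathcal N''|\ge\bar g/8$. Each of these three events has probability $\lesssim\mu_1$ by Chebyshev's inequality, and each is independent of one of $\mathcal N',\mathcal N''$. Therefore

$$\Pr(G<g)\lesssim\mu_1dg^2,\qquad E[1/G;\ G<g]\lesssim\mu_1dg .$$

By (13) and Cauchy–Schwarz, the last term of (14) is $\lesssim\sqrt{\mu_1dg}$. Taking $g$ to be a small multiple of $1/(\mu_1d)$ gives $\Gamma_d\gtrsim1/(\mu_1d)$, and so $\mu_d\gtrsim1/d$.

*Conclusion.* After $d$ steps, $C^{1/2}x$ is one of $2^d$ vectors, one for each sequence of signs. Given the starting point, each is Gaussian with covariance $dC^2\succeq I/(Kd)$. Multiplying their maximal density by the volume of a ball gives $\Pr(G<g)\le(Kg)^d$. Splitting at a small constant value of $G$, we get

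$$E[(G-\bar g)^2/G]\lesssim\operatorname{Var}G+2^{-d}\lesssim\mu_1 .$$

By (12), (13) and Cauchy–Schwarz,

$$|\Gamma_i-\bar g^2|=\big|E[x_i^2(G-\bar g)/G]\big|\lesssim\sqrt{\mu_1}.$$

Hence $\mu_1/\mu_d\le\Gamma_1/\Gamma_d\le1+K\sqrt{\mu_1}\le2$. This implies $\mu_1\le2/d$, and the claim follows. ∎
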